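# A Square-Root Barrier for the Standard Semidefinite Relaxation in the Dynamic Binary Censored Block Model with Hidden Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semidefinite programming (SDP) attains the exact recovery threshold of the dynamic binary censored block model when the previous labels are given. We show that this optimality is lost when they must be inferred. We consider a fixed number of snapshots with average degree $a\ln n$, fixed edge noise, and first-order Markov labels that change with probability $n^{-\gamma}$, $0<\gamma<1$. The estimator is the standard relaxation of the joint likelihood, with an arbitrary constant temporal coupling, followed by sign rounding. We determine its sharp threshold when $1/\gamma$ is not an integer. For the current snapshot, no horizon and no coupling reach the known-past threshold, although a long enough horizon makes that threshold achievable. When the decision may be delayed, the loss is unbounded: as $\gamma\to1$, the information-theoretic threshold is of order $1-\gamma$, the best-tuned relaxation needs order $\sqrt{1-\gamma}$, and the relaxation with the true likelihood weights needs order $1$. Adding four-cycle inequalities removes the loss.**

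***Index Terms*—Community detection, dynamic censored block model, semidefinite programming, hidden Markov models, lower bounds**

## I. Introduction

In the censored block model (CBM), two communities are recovered from noisy comparisons of randomly chosen pairs of nodes [2]. SDP reaches the exact recovery threshold of this model [3]. Below the threshold, the signs of the leading eigenvector of the SDP solution still attain the Bayes error exponent [4]. Optimality also survives the addition of side information [5].

For networks with changing labels, earlier work covers detectability [6], spectral clustering of time-averaged snapshots [7], minimax rates for independently perturbed layers [8], and smooth angular synchronization [9]. The closest work is that of Moghaddam, Esmaeili and Nosratinia [1], who show that SDP attains the exact recovery threshold of a CBM with Markov labels. Their program takes the true previous labels as input. An observer who has only the graphs must estimate those labels as well. The joint likelihood then couples consecutive copies of each node by a constant weight, as in multislice modularity [10], [11].

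This paper determines how much of the optimality in [1] survives in the relaxation of that joint likelihood. We find the sharp threshold of the rounded relaxation for every fixed horizon, target snapshot and coupling, apart from a discrete set of change rates. The relaxation always misses the threshold of [1] at the current snapshot. At interior snapshots it misses the information-theoretic threshold by a factor that diverges as $\gamma\to1$, where $n^{-\gamma}$ is the probability of a label change. These lower bounds concern this family of relaxations with sign rounding. They are not computational hardness results, since we also give a strengthened SDP that is optimal.

SDP is known to lose tightness above the information-theoretic threshold for a small hidden community [12], for asymmetric communities [13], and for logarithmically many communities [14]. Those results show that the planted matrix is not optimal, and [14] also determines the size of the matrix error. Here the model has two symmetric communities, and the rounded labels themselves are wrong. Proving this requires a description of a non-tight optimum at every node, which is our main technical step (Lemma 2). It starts from a comparison with the planted solution, as in [4], and uses a count of atypical nodes like the fixed-radius count in [14]. The view of an SDP as vector spins in effective fields comes from [15]. The information-theoretic benchmark follows the usual genie argument [1], [17].

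Section II gives the model. Section III derives the thresholds and treats the current snapshot, and Section IV treats delayed decisions. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

Fix $a>0$, $\xi\in(0,1/2)$, $\gamma\in(0,1)$ and an integer $T\ge2$. The $n$ nodes have independent trajectories $g_i=(g_i(1),\dots,g_i(T))\in\{\pm1\}^T$. Each starts from a uniform label and changes at each step independently with probability $n^{-\gamma}$. With $p=a\ln n/n$, the snapshots are the symmetric, zero-diagonal matrices

$$A_{ij}(s)=g_i(s)g_j(s)B_{ij}(s),\qquad B_{ij}(s)\sim p(1-\xi)\delta_{+1}+p\xi\delta_{-1}+(1-p)\delta_0. \tag{1}$$

The variables $B_{ij}(s)$, $i<j$, are independent of each other and of the labels. Only $A(1),\dots,A(T)$ are observed.

An estimator *recovers snapshot $t$* if it outputs $\pm g(t)$, where $g(t)=(g_i(t))_{i\le n}$. We write whp for "with probability tending to one as $n\to\infty$", with all other parameters fixed. Two nodes are *neighbors* if they are compared in some snapshot.

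Let $m=a(1-2\xi)\ln n$ and $\kappa=(1-2\xi)\ln\frac{1-\xi}{\xi}$. The *field* $h_i\in\mathbb R^T$ of node $i$ is

$$h_i(s)=\frac1m\sum_jA_{ij}(s)g_j(s).$$

Its large deviations are governed by

$$r(z)=\sup_{\theta\in\mathbb R}\big\{(1-2\xi)\theta z+1-(1-\xi)e^{\theta}-\xi e^{-\theta}\big\}.$$

This function is smooth, has $r''>0$, and has minimum $r(1)=0$. Moreover,

$$r(0)=(\sqrt{1-\xi}-\sqrt\xi)^2,\qquad r(-z)=r(z)+\kappa z. \tag{2}$$

The second identity follows from the substitution $\theta\mapsto-\theta-\ln\frac{1-\xi}{\xi}$.

For $x\in\{\pm1\}^T$ with $N(x)$ sign changes, define

$$R_x(h)=\sum_sr(x_sh_s),\qquad I_x(h)=\gamma N(x)+aR_x(h).$$

Put $J_{\rm ML}=\gamma/(a\kappa)$. By (2), up to a term that does not depend on $x$,

$$I_x(h)=-\frac{a\kappa}{2}\Big[\sum_sh_sx_s+J_{\rm ML}\sum_{s<T}x_sx_{s+1}\Big]. \tag{3}$$

## III. Analysis of the Relaxation with Hidden Labels

For a fixed coupling $J>0$, consider the following program over unit vectors $v_{i,s}\in\mathbb R^{nT}$:

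$$\max\ \ \frac1m\sum_s\sum_{i<j}A_{ij}(s)\langle v_{i,s},v_{j,s}\rangle+J\sum_i\sum_{s<T}\langle v_{i,s},v_{i,s+1}\rangle. \tag{4}$$

It is an SDP in the Gram matrix. For scalar signs $v_{i,s}$ and a coupling $J_{\rm ML}+o(1)$, the objective is the joint log-likelihood up to an affine transformation.

Let $Z(t)=(\langle v_{i,t},v_{j,t}\rangle)_{i,j}$ at an optimum. The *rounded estimator* outputs the signs of a leading eigenvector of $Z(t)$. The success criterion of [1], namely $Z(t)=g(t)g(t)^{\mathsf T}$, implies success of the rounded estimator. Our lower bounds therefore apply to that criterion too.

The threshold is expressed through a problem on a path. For $y\in\mathbb R^k$, set $\phi_0=0$ and maximize

$$\sum_{s=1}^k\big[y_s\sin\phi_s+J\cos(\phi_s-\phi_{s-1})\big]\quad\text{over }\phi\in[-\tfrac\pi2,\tfrac\pi2]^k. \tag{5}$$

Define the *message* $M(y)=J\sin\phi_1$, and let $M=0$ if $k=0$. Lemma 3 shows that it does not depend on the maximizer. Put

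$$S_t(h)=h_t+M(h_{t-1},\dots,h_1)+M(h_{t+1},\dots,h_T),$$

$$\rho_x=\min\{R_x(h):x_tS_t(h)\le0\},$$

$$a_{\rm SDP}(T,t,J)=\max_{x:\ \gamma N(x)<1}\frac{1-\gamma N(x)}{\rho_x}\in(0,\infty]. \tag{6}$$

**Theorem 1.** *If $a<a_{\rm SDP}(T,t,J)$, then whp the rounded estimator fails to recover snapshot $t$, for every optimum of (4). In fact, for a constant $\varepsilon>0$, some node $i$ has $g_i(t)g_j(t)Z_{ij}(t)\le-\varepsilon$ for all but $o(n)$ nodes $j$.*

*If $a>a_{\rm SDP}(T,t,J)$ and $1/\gamma$ is not an integer, then whp it recovers snapshot $t$, for every optimum.*

*Proof.* See Section V-A. □

To state the benchmark, let $z_0$ be the unique solution in $(0,1)$ of $r(z)=(1-\gamma)r(-z)$, and let

$$a_0=\frac1{r(-z_0)}=\frac{1-\gamma}{r(z_0)}.$$

This is the known-past threshold of [1]. In our notation the condition there reads $J_{\rm ML}<1$ and $a\,r(-J_{\rm ML})>1$, which by (2) is equivalent to $a>a_0$. With $k_t=\min\{t,T+1-t\}$, define

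$$a_{\rm IT}(T,t)=\max\Big\{\frac1{T\,r(0)},\ \frac{a_0}{k_t},\ \frac{1-\gamma}{r(0)}\Big\}. \tag{7}$$

The *strengthened program* adds to (4) some of the cycle inequalities of [16]. For $i\ne j$ and $s<T$, let $w_1,\dots,w_4$ be the inner products around the cycle $v_{i,s},v_{j,s},v_{j,s+1},v_{i,s+1}$. We require

$$\sum_{l=1}^4\epsilon_lw_l\le2\quad\text{for all }\epsilon\in\{\pm1\}^4\text{ with }\epsilon_1\epsilon_2\epsilon_3\epsilon_4=-1. \tag{8}$$

**Theorem 2.** *If $a<a_{\rm IT}(T,t)$, every estimator recovers snapshot $t$ with probability tending to zero. If $a>a_{\rm IT}(T,t)$, the rounded estimator of the strengthened program with $J=J_{\rm ML}$ recovers it whp.*

*Proof.* See Section V-B. □

In particular, $a_{\rm IT}(T,T)=a_0$ once $T\ge1/(a_0r(0))$. Finitely many past graphs are thus worth as much as the true past labels. The relaxation (4) cannot extract all of this information.

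**Theorem 3.** *For every $\xi\in(0,1/2)$ and $\gamma\in(0,1)$,*

$$\inf_{T\ge2,\ J>0}a_{\rm SDP}(T,T,J)>a_0.$$

*Proof.* See Section V-C. □

The reason is visible for $T=2$. The unrelaxed single-node problem decides by the sign of $h_2+\max\{-J,\min\{h_1,J\}\}$. Its second term is constant when $h_1>J$, exactly as if the previous label were known. The relaxation decides by the sign of

$$S_2(h)=h_2+\frac{Jh_1}{\sqrt{J^2+h_1^2}}.$$

This message never saturates, so noise in the past always enters the decision.

## IV. Generalization to Arbitrary Decision Delay

Now let $t$ be arbitrary, so that later snapshots can help. Since $a_0\le1/r(0)$, (7) gives

$$a_{\rm IT}(T,t)=\frac{1-\gamma}{r(0)}\qquad\text{whenever }k_t\ge\frac1{1-\gamma}. \tag{9}$$

Our main result shows that the relaxation obtains only the square root of this gain.

**Theorem 4.** *There is a constant $C$, depending only on $\xi$, with the following properties.*

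1. *For all $\gamma\in(0,1)$, $T\ge2$, $1\le t\le T$ and $J>0$,*
$$a_{\rm SDP}(T,t,J)\ge\sqrt{1-\gamma}\,/C.$$
2. *For each $\gamma\in(1/2,1)$, some $T,t,J$ satisfy $a_{\rm SDP}(T,t,J)\le C\sqrt{1-\gamma}$.*
3. *Let $\gamma\in(1/2,1)$ and $J=J_{\rm ML}$. For all $T$ and $t$, the rounded estimator of (4) fails whp if $a<1/C$ and succeeds whp if $a>C$.*

*Proof.* See Section V-D. □

The proof exhibits a conflict between two kinds of nodes. Suppose that typical messages have size $M\ge1$. A node with a constant label can be misled at large-deviation cost $O(aM)$, so $M$ must be large. But the relaxation then spreads a label change into a gradual rotation. The midpoint of that rotation can be displaced by one snapshot at cost $O(a/M)$, so $M$ must be small.

### A. Example: rare label changes

Fix $\xi$ and let $\gamma\to1$ after $n\to\infty$. Optimizing over the horizon and the target snapshot gives the following thresholds.

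| Estimator | Threshold in $a$ |
|---|---|
| Optimal, or rounded (4) with (8) | $(1-\gamma)/r(0)$ |
| Rounded (4), best coupling | $\Theta(\sqrt{1-\gamma})$ |
| Rounded (4), likelihood coupling | $\Theta(1)$ |

The threshold for a single snapshot is $1/r(0)$ [3]. Hence the direct relaxation of the likelihood gains at most a constant factor from all the other snapshots.

## V. Proofs

### A. Proof of Theorem 1

We first identify the fields that occur. Let $K$ be the set of the first $\lfloor n/\ln^2n\rfloor$ nodes, and let $K_0$ consist of the nodes of $K$ with no neighbor in $K$.

**Lemma 1.** *(a) For each $\varepsilon>0$, whp $I_{g_i}(h_i)\le1+\varepsilon$ for all $i$.*

*(b) If $I_x(h)<1$ and $O$ is a neighborhood of $h$, then whp some $i\in K_0$ has $g_i=x$ and $h_i\in O$.*

*Proof.* We have $\mathbb P(g_i=x)=n^{-\gamma N(x)+o(1)}$. A sum $Y$ of $n-o(n)$ independent copies of $B_{12}(1)$ satisfies

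$$\frac{\ln\mathbb Ee^{\theta Y}}{\ln n}\to a\big((1-\xi)e^\theta+\xi e^{-\theta}-1\big).$$

The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [19, Theorem 2.3.6], given $g_i=x$, the field obeys a large deviation principle with speed $\ln n$ and rate $aR_x$. A union bound gives (a).

For (b), compute the field of each $i\in K$ using only the nodes outside $K$. The resulting pairs of trajectory and field are independent over $i\in K$. Each lies in $\{x\}\times O$ with probability at least $n^{-I_x(h)-o(1)}$, so whp one does. The first such node is chosen independently of which pairs inside $K$ are compared. It therefore belongs to $K_0$ with probability at least $1-|K|Tp=1-o(1)$. □

Next we reduce the programs to single-node problems. Let

$$\omega(c,c')=cc'+\sqrt{(1-c^2)(1-c'^2)}.$$

This is the largest inner product of two unit vectors whose projections on a given unit vector are $c$ and $c'$. It is concave, being a partial maximum of a linear function over the convex set of $3\times3$ correlation matrices. For $c\in[-1,1]^T$, put

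$$\Phi_h(c)=\sum_sh_sc_s+J\sum_{s<T}\omega(c_s,c_{s+1}),$$

$$\Psi_h(c)=\sum_sh_sc_s+J\sum_{s<T}\big(1-|c_s-c_{s+1}|\big).$$

**Lemma 2.** *Whp, every optimum of (4), with or without (8), admits a unit vector $e$ such that the projections $c_{i,s}=\langle v_{i,s},e\rangle$ satisfy the following. The errors are uniform over nodes and optima.*

*(a) All but $o(n)$ nodes have $v_{i,t}=g_i(t)e+o(1)$, and the leading eigenvector of $Z(t)$ is proportional to $(c_{i,t}+o(1))_{i\le n}$.*

*(b) Without (8), every node satisfies $\Phi_{h_i}(c_i)\ge\max\Phi_{h_i}-o(1)$.*

*(c) With (8), every node satisfies $\Psi_{h_i}(c_i)\ge\max_{x\in\{\pm1\}^T}\Psi_{h_i}(x)-o(1)$.*

*Proof.* In this proof, constants may depend on all the fixed parameters. Let $\Gamma$ be the adjacency matrix of the neighbor graph.

By [18, Theorem 5], the adjacency matrix of an Erdős–Rényi graph with edge probability $\Theta(\ln n/n)$ is whp within $O(\sqrt{\ln n})$ of its mean in operator norm. Apply this to $\Gamma$ and to the positive and negative parts of each $B(s)$. Whp,

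$$\|\Gamma-\mathbb E\Gamma\|+\max_s\|B(s)-\mathbb EB(s)\|=O(\sqrt{\ln n}). \tag{10}$$

By the Chernoff bound, whp all degrees are at most $\Delta-1$, for some $\Delta=\Theta(\ln n)$.

*Step 1: atypical nodes are scattered.* Let $q_{i,s}=g_i(s)h_i(s)=m^{-1}\sum_jB_{ij}(s)$. Call $i$ *bad* if its label changes or some $q_{i,s}<1/2$, and *good* otherwise.

Fix $\beta>0$ with $2\beta<\min\{\gamma,a\,r(3/4)\}$. For large $n$, the probability that the label of $i$ changes or some $q_{i,s}<3/4$ is at most $n^{-2\beta}$. This remains true if boundedly many terms are omitted from the sums. By Markov's inequality, whp there are at most $n^{1-\beta}$ bad nodes.

Let $b=\lfloor1/\beta\rfloor+1$ and $k_1=\lfloor\beta\ln n/\ln\ln n\rfloor$. We claim that whp no ball of radius $k_1$ contains $b$ bad nodes.

If a ball does, take the paths to these nodes in a breadth-first tree from its center. They form a tree with $\nu\le bk_1+1$ vertices, maximum degree at most $b+1$, and $b$ marked vertices. Ignoring badness, the expected number of such marked trees is at most

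$$\sum_{\nu\le bk_1+1}\binom n\nu\nu^{\nu-2+b}(Tp)^{\nu-1}\le n^{1+b\beta+o(1)}.$$

Fix one marked tree. From the sums of each marked node, omit the tree edges and the pairs joining it to other marked nodes. This changes each $q_{i,s}$ by $o(1)$. The remaining sums and the trajectories are independent across marked nodes, and independent of the presence of the tree. Given that the tree is present, all marked nodes are therefore bad with probability at most $n^{-2b\beta}$. Since $b\beta>1$, the claim follows.

The rest of the proof is deterministic on these events.

*Step 2: most vectors are aligned.* Put $u_{i,s}=g_i(s)v_{i,s}$ and $\bar u_s=n^{-1}\sum_iu_{i,s}$. The planted solution, in which all $u_{i,s}$ coincide, is feasible for both programs. Comparison with it gives

$$\frac1m\sum_s\sum_{i<j}B_{ij}(s)\|u_{i,s}-u_{j,s}\|^2+J\sum_{i,\,s<T}g_i(s)g_i(s+1)\|u_{i,s}-u_{i,s+1}\|^2\le0.$$

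The first term equals

$$\sum_{i,s}q_{i,s}\|u_{i,s}-\bar u_s\|^2-\frac1m\sum_s\sum_{i,j}B_{ij}(s)\langle u_{i,s}-\bar u_s,u_{j,s}-\bar u_s\rangle.$$

Since $\mathbb EB(s)=\frac mn(\mathbf 1\mathbf 1^{\mathsf T}-\mathrm{Id})$, (10) bounds it below by $\sum_{i,s}(q_{i,s}-o(1))\|u_{i,s}-\bar u_s\|^2$.

Good nodes have $q_{i,s}\ge1/2$ and positive temporal coefficients. By the degree bound, each bad node contributes $O(1)$ in absolute value. Hence

$$\sum_{i,s}\|u_{i,s}-\bar u_s\|^2+\sum_{i,\,s<T}\|u_{i,s}-u_{i,s+1}\|^2=O(n^{1-\beta}).$$

Let $e$ be a unit vector nearest to $\bar u_1$, so that $\|u_{i,s}-e\|\le2\|u_{i,s}-\bar u_1\|$. With $\delta_i^2=\sum_s\|u_{i,s}-e\|^2$, we obtain

$$\sum_i\delta_i^2=O(n^{1-\beta}). \tag{11}$$

This gives the first part of (a). It also shows that $n^{-1}\sum_iv_{i,t}v_{i,t}^{\mathsf T}=ee^{\mathsf T}+o(1)$ in operator norm. The top eigenvalue of this matrix is thus simple, with a unit eigenvector $e'=e+o(1)$. The leading eigenvector of $Z(t)$ is proportional to $(\langle v_{i,t},e'\rangle)_i$, which proves (a).

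*Step 3: every neighborhood is aligned.* The terms of (4) that involve node $i$ are

$$\sum_s\langle v_{i,s},\,h_i(s)e+f_{i,s}\rangle+J\sum_{s<T}\langle v_{i,s},v_{i,s+1}\rangle, \tag{12}$$

where $f_{i,s}=m^{-1}\sum_jA_{ij}(s)g_j(s)(u_{j,s}-e)$. We have

$$\|f_{i,s}\|\le F_i:=(\Gamma\delta)_i/m=O(1).$$

We show that $\max_iF_i=o(1)$.

By (11), each $i$ has a *reference node* $j\ne i$ with $\delta_j=O(n^{-\beta/2})$. For any signs $\sigma_s$, replacing $v_{i,s}$ by $\sigma_sv_{j,s}$ for all $s$ is feasible in both programs. Indeed, the family (8) is invariant under changing the sign of a vector. Cycles through $i$ and a third node therefore inherit (8) from $j$. Up to such sign changes, a cycle through $i$ and $j$ has inner products $(1,w,1,w)$, which satisfy (8).

For a good node $i$, compare (12) with its value after replacing $v_{i,s}$ by $g_i(s)u_{j,s}$. Since $q_{i,s}\ge1/2$ and the temporal term of (12) is at most $J(T-1)$, optimality gives

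$$\delta_i^2/4\le\sqrt T\,\delta_iF_i+O(n^{-\beta/2}).$$

Thus

$$\delta_i\le C(F_i+n^{-\beta/4})\qquad\text{for every good }i. \tag{13}$$

Fix any node. Let $U_k$ be the ball of radius $k$ around it, and let $D_k^2=\sum_{i\in U_k}\delta_i^2$. Then $|U_k|\le\Delta^k$. Covering $U_k$ by balls of radius $k_1$ shows that it contains at most $b(1+\Delta^{k-k_1})$ bad nodes. Note that $\Delta^{k_1}=n^{\beta+o(1)}$.

Let $k_2=\lfloor(1-\beta/2)\ln n/\ln\Delta\rfloor$. For $k<k_2$, we have $|U_{k+1}|\le n^{1-\beta/2}$, so by (10) the restriction of $\Gamma$ to $U_{k+1}$ has norm $O(\sqrt\Delta)$. Use (13) on good nodes and $\delta_i\le2\sqrt T$ on bad nodes. This gives

$$D_k\le C\big(\Delta^{-1/2}D_{k+1}+1+n^{-\beta/4}\Delta^{k/2}\big).$$

Iterating,

$$D_1\le\sum_{k=1}^{k_2-1}C^k\Delta^{-(k-1)/2}\big(1+n^{-\beta/4}\Delta^{k/2}\big)+(C\Delta^{-1/2})^{k_2-1}D_{k_2}.$$

Here $C^{k_2}=n^{o(1)}$, $\Delta^{k_2}=n^{1-\beta/2+o(1)}$, and $D_{k_2}=O(n^{(1-\beta)/2})$ by (11). Therefore $D_1\le O(1)+n^{-\beta/4+o(1)}$. By Cauchy–Schwarz, the center of the ball satisfies

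$$F_i\le\sqrt\Delta\,D_1/m=O(1/\sqrt{\ln n}).$$

*Step 4: the single-node problems.* Now (12) is at most $\Phi_{h_i}(c_i)+o(1)$. Without (8), for any $c\in[-1,1]^T$ we may replace $v_{i,s}$ by $c_se+\sqrt{1-c_s^2}\,e^\perp$, where $e^\perp$ is a unit vector orthogonal to $e$. This gives the value $\Phi_{h_i}(c)+o(1)$ and proves (b).

With (8), the cycles through $i$ and its reference node $j$ give

$$\langle v_{i,s},v_{i,s+1}\rangle\le1-|c_{i,s}-c_{i,s+1}|+o(1).$$

So (12) is at most $\Psi_{h_i}(c_i)+o(1)$. For $x\in\{\pm1\}^T$, the feasible replacement $v_{i,s}=x_su_{j,s}$ gives the value $\Psi_{h_i}(x)+o(1)$. This proves (c). □

**Lemma 3.** *(a) The maximizers of (5) are exactly the points $\phi\in(-\pi/2,\pi/2)^k$ that satisfy*

$$y_s\cos\phi_s=J(\sin d_s-\sin d_{s+1}),\qquad1\le s\le k, \tag{14}$$

*where $d_s=\phi_s-\phi_{s-1}$ and $d_{k+1}=0$. The message is well defined, odd and continuous, and $M(y)=\sum_sy_s\cos\phi_s$.*

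*(b) If $S_t(h)\ne0$, every maximizer $c$ of $\Phi_h$ has $c_tS_t(h)>0$.*

*Proof.* In the variables $c_s=\sin\phi_s$, the objective (5) is the concave function $\sum_s[y_sc_s+J\omega(c_{s-1},c_s)]$, with $c_0=0$. Suppose $s$ is the first index with $|c_s|=1$. Moving $c_s$ inward by $\varepsilon$ gains a positive multiple of $\sqrt\varepsilon$ and loses $O(\varepsilon)$. So maximizers are interior. By concavity they are exactly the stationary points, which is (14). Summing (14) gives $J\sin\phi_1=\sum_sy_s\cos\phi_s$.

Let $V_y(z)$ be the maximum when $c_0=z$ in place of $c_0=0$. It is concave. For any maximizer $c$ at $z=0$,

$$V_y(z)\ge V_y(0)+J[\omega(z,c_1)-\omega(0,c_1)].$$

A concave function touched from below by a differentiable function is differentiable at the point of contact, with the same derivative. Hence $V_y'(0)=Jc_1$, and $M(y)$ is well defined. It is odd by symmetry. It is continuous because limits of maximizers are maximizers.

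Finally, maximize $\Phi_h$ over all coordinates except $c_t$. The result is a concave function of $c_t$ whose derivative at $0$ is $S_t(h)$. This proves (b). □

We can now prove the theorem. Suppose that $S_t$ has a constant nonzero sign $\sigma$ on a compact set of fields. By Lemma 3(b) and compactness, there is $\varepsilon>0$ such that, for all $h$ in this set,

$$\Phi_h(c)\ge\max\Phi_h-\varepsilon\quad\Longrightarrow\quad\sigma c_t\ge\varepsilon. \tag{15}$$

Let $a<a_{\rm SDP}$. Some $x,h$ satisfy $I_x(h)<1$ and $x_tS_t(h)\le0$. A small change of $h_t$ makes the second inequality strict and preserves the first. Apply Lemma 1(b), Lemma 2(b) and (15) to a small closed ball around $h$. Whp some node has $g_i(t)c_{i,t}\le-\varepsilon$. Lemma 2(a) then gives both failure statements.

Let $a>a_{\rm SDP}$, with $1/\gamma$ not an integer. For some $\varepsilon'>0$, we have $\gamma N(x)+a\rho_x>1+\varepsilon'$ for every $x$. So $x_tS_t>0$ on the compact set $\{I_x\le1+\varepsilon'\}$. By Lemma 1(a), Lemma 2(b) and (15), whp $g_i(t)c_{i,t}\ge\varepsilon$ for all $i$. Lemma 2(a) completes the proof. □

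### B. Proof of Theorem 2

Define

$$H=\min_{x,x':\ x_t\ne x'_t}\ \min_h\ \max\{I_x(h),I_{x'}(h)\}.$$

If $x$ and $x'$ differ in $l$ places, convexity of $r$ shows that the inner minimum equals

$$\min_z\max\{\gamma N(x)+al\,r(-z),\ \gamma N(x')+al\,r(z)\}.$$

There are three cases.

- Both trajectories are constant. Then $l=T$, and the value is $aTr(0)$.
- One is constant and the other changes once. The smallest possible $l$ is $k_t$. Comparing $z$ with $z_0$ shows that the value is above $1$ if $al>a_0$ and below $1$ if $al<a_0$.
- $N(x)+N(x')\ge2$. Averaging the two terms gives the lower bound $\gamma+ar(0)$. If $1<t<T$, it is attained by two trajectories that change just before and just after $t$.

If $t\in\{1,T\}$, the last term of (7) is redundant, since it is at most $a_0$. In all cases, therefore, $H>1$ if $a>a_{\rm IT}$ and $H<1$ if $a<a_{\rm IT}$.

*Achievability.* Choose $\varepsilon>0$ with $H>1+2\varepsilon$. By Lemma 1(a), whp $I_x(h_i)\ge I_{g_i}(h_i)+\varepsilon$ for all $i$ and all $x$ with $x_t\ne g_i(t)$. By (3), each such $x$ satisfies

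$$\Psi_{h_i}(x)\le\Psi_{h_i}(g_i)-2\varepsilon/(a\kappa).$$

Let $X_s=\operatorname{sign}(c_{i,s}-W)$, with $W$ uniform on $[-1,1]$. Then $\mathbb E_WX=c_i$ and $\mathbb E_W\Psi_{h_i}(X)=\Psi_{h_i}(c_i)$. Lemma 2(c) forces $\mathbb P_W(X_t\ne g_i(t))=o(1)$. Hence $c_{i,t}=g_i(t)+o(1)$ uniformly in $i$, and Lemma 2(a) gives recovery.

*Converse.* Choose $x,x',h$ with $x_t\ne x'_t$ and $I_x(h),I_{x'}(h)<1$. By (3), the continuous function

$$G(h)=\min_{x'':\,x''_t=-1}I_{x''}(h)-\min_{x'':\,x''_t=1}I_{x''}(h)$$

equals $a\kappa h_t$ plus a function of the other coordinates. After perturbing $h_t$ and possibly exchanging $x$ and $x'$, we may assume that $x_tG(h)<0$.

Reveal the trajectories of all nodes outside $K_0$. This can only help, and it resolves the global sign. The set $K_0$ is determined by the data and spans no edge. The posterior of its trajectories is therefore a product, in which node $i$ has weights proportional to $n^{-I_{x''}(h_i)+o(1)}$.

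The optimal estimator of $g(t)$ thus assigns to $i\in K_0$ the sign of $G(h_i)+o(1)$. By Lemma 1(b), applied to $x$ and a small ball around $h$, it errs whp. □

### C. Proof of Theorem 3

The next lemma bounds the cost of weakening a message. Its constants do not depend on $J$ or $k$, which makes Theorems 3 and 4 uniform over couplings and horizons.

**Lemma 4.** *Let $k\ge1$ and $\bar M=M(\mathbf 1_k)$. Then*

$$0<\bar M\le\min\{k,\ J,\ \sqrt{\pi J}\}.$$

*For each $\mu>0$ there is $C=C(\xi,\mu)$ with the following property. If $\bar M\ge\mu$ and $0\le\zeta\le\bar M$, then some $y\in\mathbb R^k$ satisfies*

$$M(y)=\bar M-\zeta,\qquad\sum_sr(y_s)\le C\zeta^2/\bar M.$$

*Proof.* Let $\phi$ maximize (5) for $y=\mathbf 1_k$. Comparison with $|\phi|$ shows that $\phi_s\in[0,\pi/2)$ for all $s$. Summing (14) gives $J\sin d_s=\sum_{j\ge s}\cos\phi_j$. Hence

$$\pi/2>d_1\ge\dots\ge d_k>0,\qquad0<\bar M\le\min\{k,J\},\qquad Jd_s\ge\bar M-s+1.$$

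Summing the last inequality over $s\le\lceil\bar M\rceil$ gives $J\pi/2\ge\bar M^2/2$. This proves the first claim.

For the second claim, we perturb the maximizer and solve (14) for the field. Choose $\lambda\in[0,d_1]$ with $J\sin(d_1-\lambda)=\bar M-\zeta$. Then

$$J\lambda\cos d_1\le\zeta. \tag{16}$$

Given a sequence $\chi$ with $\chi_1=1$ and $\chi_{k+1}=0$, set $d'_s=d_s-\lambda\chi_s$ and $\phi'_s=d'_1+\dots+d'_s$. If all $|\phi'_s|<\pi/2$, define $y$ by (14) with $\phi'$ in place of $\phi$. Lemma 3(a) gives $M(y)=\bar M-\zeta$. Subtracting the two instances of (14) gives

$$\begin{aligned}(y_s-1)\cos\phi'_s={}&J\big[(\sin d'_s-\sin d'_{s+1})-(\sin d_s-\sin d_{s+1})\big]\\&+\cos\phi_s-\cos\phi'_s.\end{aligned} \tag{17}$$

We use below that $r(z)\le C(z-1)^2$ on bounded intervals.

*Case $\bar M\ge40$.* Here $d_1\le\pi\bar M/(2J)<5/\bar M$, so (16) gives $J\lambda\le2\zeta$. Let $L=2\lfloor\bar M/20\rfloor$. Then $\bar M/20\le L\le\bar M/10<k$ and $Ld_1\le1/2$.

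Let $\chi$ interpolate linearly between

$$\chi_1=1,\qquad\chi_{L/2+1}=-\vartheta,\qquad\chi_{L+1}=0,$$

and let it vanish afterwards. Its sum is positive at $\vartheta=0$ and nonpositive at $\vartheta=1$. Choose $\vartheta\in(0,1]$ so that the sum is zero. Then $|\chi_s|\le1$ and $|\chi_s-\chi_{s+1}|\le4/L$. Also $\phi'_s=\phi_s$ for $s\ge L$, so $y_s=1$ for $s>L$.

For $s\le L$, we have $|\phi'_s|\le2Ld_1\le1$. Since $J\ge\bar M^2/\pi$,

$$|\phi'_s-\phi_s|\le\lambda L\le2\pi\zeta L/\bar M^2\le\zeta/L.$$

All increments stay in $[-2d_1,2d_1]$ as the perturbation grows from $0$ to $\lambda$. The derivative of $\sin d'_s-\sin d'_{s+1}$ with respect to $\lambda$ is therefore at most $4/L+2d_1^2\le5/L$ in absolute value. Now (17) gives

$$|y_s-1|\le\frac{11\zeta}{L\cos1}\le\frac{420\,\zeta}{\bar M}\le420.$$

Summing over $s\le L$ gives $\sum_sr(y_s)\le C\zeta^2/\bar M$.

*Case $\mu\le\bar M<40$.* Change only $\phi_1$. That is, take $\chi_2=-1$ if $k\ge2$, and let all later entries vanish.

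Since $d_{s+1}\le\pi/2-\phi_s$, (14) gives $\sin d_s\le(1+1/J)\cos\phi_s$. As $J\ge\mu$,

$$\cos\phi_{s-1}\le\cos\phi_s+\sin d_s\le(2+1/\mu)\cos\phi_s.$$

So $\cos\phi'_s\ge\cos\phi_s\ge(2+1/\mu)^{-2}$ for $s\le\min\{2,k\}$. By (16), both $J\lambda$ and $\lambda$ are at most $C\zeta$. By (17), $|y_s-1|\le C\zeta$ for $s\le2$, and $y_s=1$ otherwise. Since $\zeta\le\bar M<40$, the bound follows. □

To prove the theorem, let $t=T$ and $\bar M=M(\mathbf 1_{T-1})$.

First take $x=(1,\dots,1,-1)$. The field $h=(1,\dots,1,-\min\{\bar M,1\})$ has $x_TS_T(h)\le0$. Thus $a_{\rm SDP}=\infty$ if $\bar M\ge1$. Otherwise,

$$a_{\rm SDP}\ge(1-\gamma)/r(\bar M). \tag{18}$$

Next take $x=\mathbf 1$. The field $(1,\dots,1,-\bar M)$ gives $\rho_{\mathbf 1}\le r(-\bar M)$. If $\bar M\le z_0/2$, it follows that $a_{\rm SDP}\ge1/r(-z_0/2)>a_0$.

It remains to treat $z_0/2<\bar M<1$. Use Lemma 4 with $\mu=z_0/2$ to lower the message by $\zeta\le z_0/2$, and put $h_T=-\bar M+\zeta$. By (2) and convexity, $r'\le-\kappa/2$ on $(-\infty,0]$. Therefore

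$$\rho_{\mathbf 1}\le r(-\bar M)-\kappa\zeta/2+C\zeta^2.$$

A small fixed $\zeta$ gives $\rho_{\mathbf 1}\le r(-\bar M)-2\varepsilon$, where $\varepsilon\in(0,r(0)/2)$ depends only on $\xi$ and $\gamma$.

Choose $z_1\in(z_0,1)$ with $r(-z_1)\le r(-z_0)+\varepsilon$. If $\bar M\le z_1$, then $a_{\rm SDP}\ge1/(r(-z_0)-\varepsilon)$. If $\bar M>z_1$, then (18) gives $a_{\rm SDP}\ge(1-\gamma)/r(z_1)$. Each of these bounds exceeds $a_0$ and is independent of $T$ and $J$. □

### D. Proof of Theorem 4

Constants in this proof depend only on $\xi$.

*Part 1.* Let $M_-=M(\mathbf 1_{t-1})$ and $M_+=M(\mathbf 1_{T-t})$. By time reversal, we may assume that $M_-\le M_+$. Messages from nonempty all-one sequences are positive, so $t<T$.

Consider first the constant trajectory. On each side of $t$ whose message is at least $1$, use Lemma 4 with $\mu=1$ to reduce that message to zero. This costs at most $CM_+$. On any other side, keep the field equal to $1$. Taking $h_t=-2$ makes $S_t(h)\le0$. Hence

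$$\rho_{\mathbf 1}\le C(1+M_+). \tag{19}$$

Now let $x_s=1$ for $s\le t$ and $x_s=-1$ for $s>t$. Since $M$ is odd, $S_t(x)=1+M_--M_+\le1$. Starting from $h=x$, there are three cases.

- If $S_t(x)\le0$, then $\rho_x=0$.
- If $M_+<2$, changing $h_t$ from $1$ to $0$ gives $\rho_x\le r(0)$.
- Otherwise $M_->M_+-1\ge1$. Lemma 4 lowers the left message by $1$ at cost at most $C/M_-$.

In every case,

$$\rho_x\le\frac C{1+M_+}. \tag{20}$$

Since $N(\mathbf 1)=0$ and $N(x)=1$, (6), (19) and (20) give

$$a_{\rm SDP}\ge\frac1C\max\Big\{\frac1{1+M_+},\ (1-\gamma)(1+M_+)\Big\}\ge\frac{\sqrt{1-\gamma}}C.$$

*Part 2.* Let $T$ be the smallest odd integer that is at least $(1-\gamma)^{-1/2}$, and let $t=(T+1)/2$.

Comparing a maximizer of (5) with $\phi=0$ gives $J\sum_s(1-\cos d_s)\le\|y\|_1$. So as $J\to\infty$, we have $\phi\to0$ and $M(y)\to\sum_sy_s$, uniformly on compact sets. The sublevel sets of $R_x$ are compact, so

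$$\liminf_{J\to\infty}\rho_x\ge\min\Big\{R_x(h):x_t\sum_sh_s\le0\Big\}. \tag{21}$$

Since $\gamma>1/2$, only trajectories with $N(x)\le1$ enter (6). For constant $x$, the right side of (21) is $Tr(0)$ by Jensen's inequality.

If $N(x)=1$, then $x_t\sum_sx_s\ge1$, so the constraint in (21) forces $\sum_s|h_s-x_s|\ge1$. We have $r(z)\ge\min\{(z-1)^2,1\}/C$. By Cauchy–Schwarz, the right side of (21) is at least $1/(CT)$.

Thus, for a sufficiently large fixed $J$,

$$a_{\rm SDP}\le C\max\{1/T,\ (1-\gamma)T\}\le3C\sqrt{1-\gamma}.$$

*Part 3.* By (19) and Lemma 4, $a_{\rm SDP}\ge1/(C(1+\sqrt J))$. For $J=J_{\rm ML}$,

$$a(1+\sqrt J)\le a+\sqrt{a/\kappa}.$$

So Theorem 1 gives failure for all $a$ below a constant.

Conversely, $|M(y)|\le J$ for all $y$. If $a\ge4/\kappa$, then $x_tS_t(h)\le0$ forces $x_th_t\le2J_{\rm ML}\le1/2$. Hence $\rho_x\ge r(1/2)$ for all $x$, and Theorem 1 gives success when also $a>1/r(1/2)$. □

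## VI. Conclusions

The optimality of the standard SDP relaxation in the dynamic binary CBM depends on knowing the past labels. With hidden first-order Markov labels, a fixed horizon and a constant coupling, the rounded relaxation stays bounded away from the known-past threshold at the current snapshot. With delayed decisions, its best threshold is of order $\sqrt{1-\gamma}$ as $\gamma\to1$, against the optimal $(1-\gamma)/r(0)$. Four-cycle inequalities between consecutive snapshots close both gaps. Horizons that grow with $n$, and objectives with time-dependent or long-range weights, are not covered by these results.
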